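\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}

\title{Memory effects of real-time route recommendations\\ on parallel routes with time-varying demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When roads have limited supply, route recommendations can strand part of the traffic demand at the origin. In the model of Toso, Frasca and Kibangou, which has constant demand, this \emph{partial demand transfer} does not depend on the initial state. We ask for which travel time functions this remains true when demand varies. Let each travel time be a rescaled and shifted copy of an increasing shape $g(z)$, where $z\in[0,1]$ is the ratio of density to critical density. If, for every shape, $zg'(z)$ is nondecreasing and $(1-z)g'(z)$ is nonincreasing, then any number of parallel routes forget their initial state exponentially fast. This holds for every bounded demand and every Lipschitz monotone routing rule that depends only on travel time differences. The condition on the shape is exact. If it fails, then for every positive penetration rate there are a two-route network and a periodic demand for which logit routing with high compliance produces \emph{lock-in}: a stable periodic regime transfers all the demand, but a network that starts empty builds an unbounded queue. The condition fails for every BPR function with exponent above one. For suitable parameters, the fraction of demand lost is then arbitrarily close to the penetration rate.
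\end{abstract}

\section{Introduction}

Navigation apps close a feedback loop around a road network. The state of the roads determines the advice given to drivers, and the advice determines where the next vehicles go. Dynamical network flow models allow a rigorous study of this loop.

Toso, Frasca and Kibangou \cite{tfk} introduced such a model, in which two routes have supply and demand constraints and a fraction $\alpha$ of the drivers, the \emph{penetration rate}, reacts to current travel times. They found that informed drivers may keep choosing a route that cannot admit them, so that a queue grows at the origin although the network has spare capacity. They called this \emph{partial demand transfer}. They also proved that the densities converge to a unique equilibrium. Whether the queue grows is therefore decided by the parameters alone.

That analysis assumes constant demand. Real demand fluctuates, for instance when an upstream signal releases vehicles in platoons. This paper addresses the following question: \emph{when demand varies, is partial demand transfer still a property of the network and its demand, or can it depend on the past?} The usual argument for independence of the past is $\ell_1$ contraction. As observed in \cite{tfk}, it breaks down when supply constraints are combined with state-dependent routing.

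The answer depends on the curvature of the travel time functions. Highly compliant drivers keep the travel times of the routes nearly tied. During a burst of demand, the common travel time cannot rise faster than that of a route being filled at capacity, and the demand in excess of this rate is stranded. If the rate is larger on a fuller route, a fuller network admits more of each burst and can stay full, while an emptier one admits less and can stay empty.

\subsubsection*{Contribution}
Write each travel time as $b+ag(z)$, where $z$ is the ratio of density to critical density. We call the shape $g$ \emph{moderate} if $zg'(z)$ is nondecreasing and $(1-z)g'(z)$ is nonincreasing on $[0,1]$. We prove three results.

First, parallel routes with moderate shapes forget their initial state exponentially fast (Theorem~\ref{t:forget}). The routing rule must be Lipschitz, monotone and a function of travel time differences. There is no restriction on the number of routes, the penetration rate, the compliance, or the way a bounded demand varies. With the affine travel times used in \cite{tfk}, the free-flow dynamics is in fact a contraction, in the maximum norm of the travel times.

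Second, the condition is exact (Theorem~\ref{t:lock} and Corollary~\ref{c:iff}). Every other shape, at every positive penetration rate, yields a two-route logit network in which a fully transferring periodic regime coexists with a partially transferring one.

Third, for the Bureau of Public Roads (BPR) shapes $z^p$ with $p>1$, the second regime can lose any fraction of the demand below $\alpha$. This is optimal when the fixed route preferences respect the capacities (Theorem~\ref{t:loss}).

The last two results are existence statements. They use short periods and high compliance, and they choose the capacities, lengths and coefficients $a,b$ freely. We also give an explicit instance with the standard BPR formula and physical free-flow times.

\subsubsection*{Related works}
Partial demand transfer was studied further in a static game in \cite{tfk2}. Under constant demand, recommendations are known to cause oscillations when information is delayed \cite{delay} or drivers imitate one another \cite{bp}. Our model has neither feature. Garjani et al.\ \cite{garjani} characterize a class of information signals that stabilize parallel routes. Their model has constant demand and drivers with inertia, but no supply constraint, and their condition bounds the product of compliance and signal slope.

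Periodic inflows have been studied for monotone flow networks that are nonexpansive in $\ell_1$ \cite{cls,lcrs}, and for networks with FIFO junctions \cite{jc}. Contraction implies entrainment to periodic inputs \cite{rds}. Coogan \cite{coogan} developed contraction of monotone systems in state-dependent weighted maximum norms. The distance in our Theorem~\ref{t:forget} is of this type, with weights given by the slopes of the travel times.

Global stability for constant inputs does not imply entrainment in general \cite{sontag,ds}. Periodic cooperative systems can have stable subharmonics \cite{takac}, and multiple periodic responses of saturated feedback loops are classical under the name of jump resonance \cite{gelb}. To our knowledge, neither the coexistence of full and partial transfer under a periodic demand nor an exact condition on travel times that excludes it has appeared before.

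\subsubsection*{Paper organization}
Section~\ref{s:model} presents the model. Section~\ref{s:stab} treats moderate shapes and Section~\ref{s:lock} all the others. Section~\ref{s:num} works out an example, and Section~\ref{s:concl} concludes. The two longer proofs are in the appendices.

\section{Model description}\label{s:model}

We use the model of \cite{tfk}, with $n\ge2$ parallel routes and a bounded measurable demand $\Phi(t)\ge0$. Route $l$ has density $x_l$, jam density $B_l$, critical density $C_l<B_l$, capacity $F_l$, length $L_l$ and free-flow speed $v_l=F_l/C_l$. Its supply and demand functions are
\[
s_l(x_l)=F_l\min\Big\{1,\frac{B_l-x_l}{B_l-C_l}\Big\},\qquad d_l(x_l)=\min\{v_lx_l,F_l\}.
\]
On $\Omega=\prod_l[0,B_l]$, the densities evolve according to
\begin{equation}\label{e:sys}
L_l\dot x_l=f_l^{\rm in}-d_l(x_l),\qquad f_l^{\rm in}=\min\{\Phi(t)R_l(\tau(x)),\,s_l(x_l)\}.
\end{equation}
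As in \cite{tfk}, vehicles that are not admitted accumulate in a queue at the origin, $\dot Q=\Phi-\sum_lf_l^{\rm in}\ge0$, which does not act on \eqref{e:sys}.

\subsection{Routing ratios and travel times}

The vector $R(\tau)$ of routing ratios is a probability vector that depends on the travel times $\tau=(\tau_1,\dots,\tau_n)$. The following assumption is in force throughout.

\begin{assum}[Monotone routing by differences]\label{a:R}
The map $R$ is Lipschitz on $\mathbb R^n$, each $R_l$ is nondecreasing in $\tau_j$ for $j\ne l$, and $R(\tau+c\mathbf 1)=R(\tau)$ for all $c\in\mathbb R$.
\end{assum}

The main example is \emph{logit routing},
\begin{equation}\label{e:logit}
R_l(\tau)=(1-\alpha)r_l^0+\alpha\,\frac{r_l^0e^{-\tau_l/\eta}}{\sum_jr_j^0e^{-\tau_j/\eta}}.
\end{equation}
Here $\alpha\in(0,1]$ is the penetration rate, $r^0$ is a positive probability vector of fixed preferences, and $1/\eta>0$ is the compliance.

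Each travel time $\tau_l$ is a strictly increasing $C^1$ function of $x_l\in[0,B_l]$. We regard it as a function of $z_l=x_l/C_l$. Only its values for $z_l\le1$ will matter.

\begin{defi}[Shape]
A \emph{shape} is a function $g\in C^1[0,1]$ with $g'>0$ on $(0,1)$. Route $l$ \emph{has shape} $g$ if $\tau_l(z)=b_l+a_lg(z)$ on $[0,1]$, for some $a_l>0$ and $b_l\in\mathbb R$.
\end{defi}

We assume that every route has a shape. Adding one constant to all the $b_l$ does not change the dynamics, so travel times can always be made positive.

In the free-flow region $P=\prod_l[0,C_l]$, system \eqref{e:sys} reads
\begin{equation}\label{e:z}
\dot z_l=\lambda_l(u_l-z_l),\qquad \lambda_l=\frac{v_l}{L_l},\qquad u_l=\min\Big\{\frac{\Phi R_l}{F_l},1\Big\},
\end{equation}
and the total outflow is $q(z)=\sum_lF_lz_l$. The travel time of route $l$ changes at the rate $H_l(z_l,u_l)$, where
\begin{equation}\label{e:H}
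\begin{gathered}
H_l(z,u)=\lambda_l\tau_l'(z)(u-z)=u\,U_l(z)-(1-u)\,D_l(z),\\
U_l(z)=\lambda_l(1-z)\tau_l'(z),\qquad D_l(z)=\lambda_lz\tau_l'(z).
\end{gathered}
\end{equation}
Thus $U_l$ is the fastest possible rise of the travel time, and $D_l$ is its fastest possible fall.

\subsection{Periodic regimes and lock-in}

Suppose that $\Phi$ has period $T$ and mean $\bar\Phi>0$. A \emph{regime} is a $T$-periodic solution $x$ of \eqref{e:sys}. Its \emph{throughput} $\bar q(x)$ is its mean total outflow. Conservation of vehicles gives
\begin{equation}\label{e:mass}
\frac{d}{dt}\Big(Q+\sum_lL_lx_l\Big)=\Phi-\sum_ld_l(x_l),
\end{equation}
so the queue grows by $T(\bar\Phi-\bar q(x))\ge0$ in each period. The regime is \emph{fully transferring} if $\bar q(x)=\bar\Phi$, and \emph{partially transferring} otherwise.

\begin{lem}[Order structure]\label{l:order}
\emph{(a)} System \eqref{e:sys} preserves the componentwise order. Region $P$ is positively invariant, and $x_l(t)-C_l\le B_le^{-\nu t}$ for a constant $\nu>0$ independent of $\Phi$.

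\emph{(b)} If $\Phi$ is periodic, the solutions that start empty and jammed converge to regimes $x^{\min}\le x^{\max}$ in $P$, and every regime lies between these two. A fully transferring regime must equal $x^{\max}$, and it attracts every solution that starts above it.
\end{lem}

\begin{proof}
Part (a) follows as in \cite{tfk}. The vector field is Lipschitz in $x$, uniformly in $t$, and does not point out of $\Omega$. Its $l$-th component is nondecreasing in $x_j$ for $j\neq l$. Gronwall's inequality applied to $\sum_l(x_l-\tilde x_l)_+$ then shows that order is preserved. For $x_l\ge C_l$ we have $L_l\dot x_l\le-F_l(x_l-C_l)/(B_l-C_l)$, which gives the other two claims.

For (b), the period map is continuous and order preserving. Its iterates from $0$ increase and its iterates from $(B_l)_l$ decrease. They converge to its least and greatest fixed points, and all regimes lie in $P$ by (a). If $x$ is fully transferring, then $x\le x^{\max}$ and $\bar q(x)=\bar\Phi\ge\bar q(x^{\max})$, which forces $x=x^{\max}$. A solution starting above $x^{\max}$ is squeezed between it and the solution that starts jammed.
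\end{proof}

\begin{defi}[Lock-in]
A network with periodic demand has \emph{lock-in} if $x^{\max}$ is fully transferring and $x^{\min}$ is not. The \emph{loss} is $1-\bar q(x^{\min})/\bar\Phi$.
\end{defi}

\section{Stability under time-varying demand}\label{s:stab}

\begin{defi}[Forgetting]
A network \emph{forgets its initial state} if, for every $\Phi_{\max}>0$, there are $K,\mu>0$ with the following property. For every demand bounded by $\Phi_{\max}$, any two solutions in $\Omega$ satisfy $|x(t)-\tilde x(t)|\le Ke^{-\mu t}$ for all $t\ge0$.
\end{defi}

In such a network each periodic demand has exactly one regime. Moreover, by \eqref{e:mass}, the queues of two solutions differ by a bounded amount under any bounded demand. Whether the queue diverges is then independent of the past.

\begin{defi}[Moderate shape]
A shape $g$ is \emph{moderate} if $zg'(z)$ is nondecreasing and $(1-z)g'(z)$ is nonincreasing on $[0,1]$.
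\end{defi}

If $g$ is twice differentiable on $(0,1)$, this means
\[
-\frac1z\le\frac{g''(z)}{g'(z)}\le\frac1{1-z},\qquad 0<z<1.
\]
Table~\ref{tab} lists some examples, each obtained by direct differentiation.

\begin{table}[h]
\centering
\caption{Some travel time shapes.}\label{tab}
\begin{tabular}{lll}
\hline
Type & Shape & Moderate\\ \hline
affine & $z$ & always\\
exponential & $e^{\kappa z}$, $\kappa>0$ & if and only if $\kappa\le1$\\
speed affine in density & $1/(1-\kappa z)$, $0<\kappa<1$ & if and only if $\kappa\le1/2$\\
affine plus quartic & $z+\kappa z^4$, $\kappa>0$ & if and only if $\kappa\le1$\\
BPR & $z^p$, $p>1$ & never\\ \hline
\end{tabular}
\end{table}

\begin{thm}[Moderate shapes forget]\label{t:forget}
Let Assumption~\ref{a:R} hold, and let every route have a moderate shape. Then the network forgets its initial state. For any two solutions in $P$, the distance
\[
\delta(t)=\max_l|\tau_l(z_l(t))-\tau_l(\tilde z_l(t))|
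\]
is nonincreasing. If all shapes are affine, then $\delta(t)\le\delta(0)\exp(-t\min_l\lambda_l)$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

\begin{rem}[Traffic interpretation of moderation]
By \eqref{e:H}, a shape is moderate when $U_l$ is nonincreasing and $D_l$ is nondecreasing. On a fuller route, the travel time can rise no faster and can fall no slower. A route that receives the same inflow in two scenarios therefore never widens the gap between its two travel times. Routing by differences cannot widen the largest such gap either.
\end{rem}

\section{Lock-in for logit routing}\label{s:lock}

We now consider two routes with logit routing. All our examples satisfy the following assumption. It implies $\Phi(t)<F_1+F_2$, and it ensures that in free flow all the demand would be transferred if nobody used the app.

\begin{assum}[Feasible fixed preferences]\label{a:feas}
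$\Phi(t)r_l^0<F_l$ for all $t$ and $l$.
\end{assum}

\subsection{A test for lock-in}

Fix all network parameters except $\eta$. A \emph{tie} is a state $z\in(0,1)^2$ with $\tau_1(z_1)=\tau_2(z_2)$. A \emph{split} of a demand level $\varphi>0$ is a pair $f=(f_1,f_2)$ with
\[
f_1+f_2=\varphi,\qquad f_l>(1-\alpha)r_l^0\varphi,\quad l=1,2.
\]
The splits are exactly the values that $\varphi R$ can take. When flow $f_l$ is directed to route $l$, its travel time changes at the rate
\[
V_l(z_l,f_l)=H_l\big(z_l,\min\{f_l/F_l,1\}\big).
\]
The next result reduces lock-in to finitely many conditions at two ties.

\begin{prop}[Test for lock-in]\label{p:test}
Let $z^-<z^+$ be ties, and let $\theta\in(0,1)$ and $0<\Phi^\lo<\Phi^\hi$ satisfy $\theta\Phi^\hi+(1-\theta)\Phi^\lo=q(z^+)$. Put $G(f)=\max_lV_l(z_l^-,f_l)$. Suppose that:
\begin{itemize}
\item[\rm(A)] each of $\Phi^\hi$ and $\Phi^\lo$ has a split $f$ with $f_1<F_1$, $f_2<F_2$ and $V_1(z_1^+,f_1)=V_2(z_2^+,f_2)$;
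\item[\rm(B)] $\Phi^\hi$ and $\Phi^\lo$ have splits $f^\hi$ and $f^\lo$ with $\theta G(f^\hi)+(1-\theta)G(f^\lo)<0$.
\end{itemize}
Let $0<\varepsilon<q(z^+)-q(z^-)$. Then there is a smooth periodic demand, with values in $[\Phi^\lo,\Phi^\hi]$ and mean $q(z^+)$, such that for all sufficiently small $\eta$:
\begin{itemize}
\item[\rm(i)] every solution with $z(0)\le z^-$ satisfies $q(z(t))\le q(z^-)+\varepsilon$ for all $t\ge0$;
\item[\rm(ii)] there is a locally exponentially stable regime in the interior of $P$, along which $\Phi R_l<F_l$ for $l=1,2$.
\end{itemize}
In particular there is lock-in, with loss at least $1-(q(z^-)+\varepsilon)/q(z^+)$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

Condition (A) says that, near $z^+$, the routes can remain tied without saturating. Condition (B) says that, near $z^-$, the larger travel time falls on average over a period.

\begin{rem}[Traffic interpretation of lock-in]
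By Lemma~\ref{l:order}, the regime that strands vehicles has travel times no larger than those of the fully transferring one, on both routes and at all times. An app that judges performance by the travel times it displays would prefer it. If the demand is suspended for sufficiently many periods, the state falls below $z^-$, and the queue grows without bound once the demand resumes. Conversely, one incident that brings both routes to critical density sends the network to $x^{\max}$, and the queue eventually stops growing.
\end{rem}

The test simplifies when Route~1 is narrow. Given ties $z^-<z^+$, write
\[
U^\pm=U_1(z_1^\pm),\qquad D^\pm=D_1(z_1^\pm),\qquad W^\pm(\varphi)=H_2(z_2^\pm,\varphi).
\]
These quantities do not depend on the capacities. The functions $W^\pm$ are affine and increasing, and vanish at $z_2^\pm$.

\begin{lem}[Narrow route]\label{l:narrow}
Fix $\alpha$, $\lambda_l$, $\tau_l$ and ties $z^-<z^+$. Let $\theta\in(0,1)$ and $0\le\Phi^\lo<\Phi^\hi<1$ satisfy $\theta\Phi^\hi+(1-\theta)\Phi^\lo=z_2^+$ and
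\begin{align}
&\theta<z_1^-,\tag{C1}\\
&W^+(\Phi^\hi)<U^+,\tag{C2}\\
&\theta U^-+(1-\theta)W^-(\Phi^\lo)<0,\tag{C3}\\
&\theta(1-\alpha)\Phi^\hi+(1-\theta)\Phi^\lo<z_2^-,\tag{C4}\\
&\theta W^-\big((1-\alpha)\Phi^\hi\big)<(1-\theta)D^-.\tag{C5}
\end{align}
Set $F_2=1$ and $r_1^0=F_1^2$. For all sufficiently small $F_1$, the hypotheses of Proposition~\ref{p:test} hold with these ties and two demand levels in $(0,1)$. The resulting demand satisfies Assumption~\ref{a:feas}.
\end{lem}

\begin{proof}
The inequalities are strict, so we may raise $\Phi^\lo$ and lower $\Phi^\hi$ slightly, keeping their weighted mean. Hence assume $\Phi^\lo>0$. For $\varphi\in\{\Phi^\lo,\Phi^\hi\}$ we use the level $\hat\varphi=\varphi+F_1z_1^+$. These levels have weighted mean $q(z^+)$. They lie in $(0,1)$ for small $F_1$, which gives Assumption~\ref{a:feas}. By (C1),
\begin{equation}\label{e:UD}
\theta U^\pm<(1-\theta)D^\pm.
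\end{equation}

We have $\theta W^+(\Phi^\hi)+(1-\theta)W^+(\Phi^\lo)=0$. With (C2) and \eqref{e:UD}, this gives
\[
-D^+<W^+(\Phi^\lo)<0<W^+(\Phi^\hi)<U^+.
\]
Therefore the linear equation $uU^+-(1-u)D^+=W^+(\hat\varphi-F_1u)$ has a solution $u$ that tends to a point of $(0,1)$ as $F_1\to0$. For small $F_1$, the pair $(F_1u,\hat\varphi-F_1u)$ is a split of $\hat\varphi$ that satisfies (A).

For (B), choose $f_2^\hi=(1-\alpha)\hat\Phi^\hi+F_1$ and $f_1^\lo=F_1^2$. These choices define splits for small $F_1$. As $F_1\to0$,
\[
G(f^\hi)\to\max\{U^-,W^-((1-\alpha)\Phi^\hi)\},\qquad G(f^\lo)\to\max\{-D^-,W^-(\Phi^\lo)\}.
\]
The four possible weighted sums are negative, by \eqref{e:UD}, (C3), (C5) and (C4).
\end{proof}

\subsection{Necessity of moderation}

\begin{thm}[All other shapes allow lock-in]\label{t:lock}
Let $g$ be a shape that is not moderate, let $h$ be any shape, and let $\alpha\in(0,1]$. There are a network of two routes with shapes $g$ and $h$, preferences $r^0$, and a smooth periodic demand satisfying Assumption~\ref{a:feas}, such that logit routing with penetration rate $\alpha$ has lock-in for all sufficiently small $\eta$.
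\end{thm}

\begin{proof}
We verify the conditions of Lemma~\ref{l:narrow}. The route with shape $g$ has $\tau=g$ and $\lambda=1$. The other route has $\tau=b+Ah$ and $\lambda=\kappa/A$, so its rates \eqref{e:H} do not depend on $A$. We shall prescribe $z^+$ and the coordinate of $z^-$ on the route with shape $g$. The offset $b$ is chosen to make $z^+$ a tie. For large $A$, the tie condition determines the other coordinate of $z^-$, and this coordinate tends to that of $z^+$ as $A\to\infty$. It suffices to check the strict inequalities (C1)--(C5) in this limit.

\textbf{Case 1: $(1-z)g'(z)$ is not nonincreasing.}
Give shape $g$ to Route~1. By continuity there are $0<z_1^-<z_1^+<1$ with $U^-<U^+$. Choose $w\in(U^-,U^+)$ and $\theta\in(0,z_1^-)$, and set
\[
z_2^+=\frac12,\qquad \Phi^\hi=\frac{1+\alpha(1-\theta)}2,\qquad \Phi^\lo=\frac{1-\alpha\theta}2.
\]
Choose $\kappa$ so that $W^+(\Phi^\hi)=w$. Then (C1) and (C2) hold. In the limit, $z_2^-=1/2$ and $W^-=W^+$. The left side of (C3) becomes $\theta(U^--w)<0$. The left side of (C4) equals $1/2-\alpha\theta\Phi^\hi<1/2$. The left side of (C5) becomes negative, since $(1-\alpha)\Phi^\hi\le(1-\alpha^2)/2<1/2$.

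\textbf{Case 2: $zg'(z)$ is not nondecreasing.}
Give shape $g$ to Route~2. There are $0<z_2^-<z_2^+<1$ with $D_2(z_2^-)>D_2(z_2^+)$. If we subdivide this interval finely, the same inequality holds at the ends of one of the pieces. We may thus assume $(1-\alpha)z_2^+<z_2^-$. Choose $\theta\in(z_2^+,1)$, and set $\Phi^\lo=0$ and $\Phi^\hi=z_2^+/\theta$. Then (C4) holds. Choose $w$ with
\[
(1-\theta)D_2(z_2^+)<\theta w<(1-\theta)D_2(z_2^-).
\]
Next choose $z_1^+\in(\theta,1)$ with $wz_1^+/(1-z_1^+)>D_2(z_2^-)$, and $\kappa$ so that $U^+=w$. Since $\theta W^+(\Phi^\hi)=(1-\theta)D_2(z_2^+)$, condition (C2) holds.

In the limit, $z_1^-=z_1^+$, $U^-=w$ and $D^-=wz_1^+/(1-z_1^+)$. This gives (C1), and also (C3) because $W^-(0)=-D_2(z_2^-)$. Finally,
\[
\theta W^-\big((1-\alpha)\Phi^\hi\big)=g'(z_2^-)\big((1-\alpha)z_2^+-\theta z_2^-\big)<(1-\theta)D_2(z_2^-)<(1-\theta)D^-,
\]
which is (C5).
\end{proof}

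\begin{corol}[Exact characterization]\label{c:iff}
For a set $\mathcal G$ of shapes and any $\alpha\in(0,1]$, the following are equivalent:
\begin{itemize}
\item[\rm(i)] every shape in $\mathcal G$ is moderate;
\item[\rm(ii)] every parallel network with shapes in $\mathcal G$ that satisfies Assumption~\ref{a:R} forgets its initial state;
\item[\rm(iii)] no two-route logit network with shapes in $\mathcal G$ and penetration rate $\alpha$ has lock-in under a periodic demand satisfying Assumption~\ref{a:feas}.
\end{itemize}
\end{corol}

\begin{proof}
Theorem~\ref{t:forget} shows that (i) implies (ii). Forgetting gives $x^{\min}=x^{\max}$, so (ii) implies (iii). Theorem~\ref{t:lock} with $h=g$ shows that (iii) implies (i).
\end{proof}

\subsection{Size of the loss}

For BPR travel times, the initial state alone can decide whether the network transfers all the demand or little more than its uninformed share.

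\begin{thm}[Worst-case loss]\label{t:loss}
Let $p>1$ and $\alpha\in(0,1]$. Consider all two-route logit networks with shape $z^p$ on both routes and penetration rate $\alpha$, and all periodic demands satisfying Assumption~\ref{a:feas} under which they have lock-in. The supremum of the loss is $\alpha$.
\end{thm}

\begin{proof}
In $P$, Assumption~\ref{a:feas} gives $f_l^{\rm in}\ge(1-\alpha)r_l^0\Phi$. Every regime thus has throughput at least $(1-\alpha)\bar\Phi$, and the loss is at most $\alpha$.

For the converse, fix $\xi\in(1-\alpha,1)$. Since $p>1$, we can choose $\zeta\in(0,1/2)$, and then $\theta>0$, such that
\[
2^p\zeta^{p-1}<\xi^p/2,\qquad \theta<\min\{\zeta,(2\zeta)^p/2\}.
\]
Set $z^+=(1/2,\theta/2)$, $z^-=(\zeta,\xi\theta/2)$, $\Phi^\lo=0$ and $\Phi^\hi=1/2$. Take
\[
\tau_1(z)=b_1+\frac{1-\xi^p}{2^{-p}-\zeta^p}\,z^p,\qquad \tau_2(z)=b_2+(2z/\theta)^p.
\]
Both travel times increase by $1-\xi^p$ from $z^-$ to $z^+$, so one choice of $b_1-b_2$ makes both states ties. Let $\lambda_2=1$, and choose $\lambda_1$ so that $\theta U^+=p$. Then
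\begin{gather*}
\theta U^-=p\,2^p\zeta^{p-1}(1-\zeta),\qquad \theta D^-=p(2\zeta)^p,\\
\theta W^+(\varphi)=p(2\varphi-\theta),\qquad \theta W^-(\varphi)=p\,\xi^{p-1}(2\varphi-\xi\theta).
\end{gather*}
Conditions (C1), (C2) and (C4) are immediate. As $\theta<1/2$, we have
\[
\theta U^-<p\xi^p/2<-(1-\theta)W^-(0),\qquad \theta W^-\big((1-\alpha)/2\big)<p<(1-\theta)D^-,
\]
which are (C3) and (C5). Lemma~\ref{l:narrow} and Proposition~\ref{p:test} give lock-in. As $F_1$ and $\varepsilon$ tend to zero, the lower bound on the loss tends to $1-z_2^-/z_2^+=1-\xi$. Now let $\xi$ decrease to $1-\alpha$.
\end{proof}

\begin{rem}[Equilibria need not reveal the loss]\label{r:frozen}
Suppose that $\tau_1(1)>\tau_2(1)$. Then, for a constant demand $\Phi<F_2$ satisfying Assumption~\ref{a:feas}, every equilibrium is fully transferring. Indeed, Route~2 cannot saturate. If Route~1 did, we would have $z_1=1$, hence $\tau_1>\tau_2$ and $\Phi R_1<\Phi r_1^0<F_1$, a contradiction.

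In the last proof we can obtain $\tau_1(1)>\tau_2(1)$ by adding a large multiple of $(z-3/4)_+^2$ to $\tau_1$. This keeps $\tau_1$ convex, although no longer of BPR form, and leaves the test unchanged. With convex travel times, the loss can therefore approach $\alpha$ even though each value of the demand, held constant, is fully transferred at equilibrium.
\end{rem}

\section{Numerical example}\label{s:num}

The constructions above use a very narrow route, and offsets $b_l$ unrelated to $L_l/v_l$. Lock-in requires neither. Take the standard BPR formula on both routes,
\[
\tau_l(z)=\frac{L_l}{v_l}\,(1+0.15z^4),
\]
with $\alpha=1$, $r^0=(1/9,8/9)$, $B_l=7C_l$, and
\begin{gather*}
F_1=900\text{ veh/h},\qquad F_2=7200\text{ veh/h},\qquad v_1=v_2=50\text{ km/h},\\
L_1=10.012\text{ km},\qquad L_2=10\text{ km}.
\end{gather*}
Then $H_l(z,u)=0.6z^3(u-z)$, and the ties satisfy $z_2^4=0.008+1.0012z_1^4$. We use
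\begin{align*}
z^-&\approx(0.2,\ 0.31303),& q(z^-)&\approx2433.8\text{ veh/h},\\
z^+&\approx(0.24,\ 0.32620),& q(z^+)&\approx2564.6\text{ veh/h}.
\end{align*}
The levels $\Phi^\lo=1900$ veh/h and $\Phi^\hi=5400$ veh/h give $\theta\approx0.18989$.

The equation in (A) is linear. Its solutions are $f\approx(893.3,\,4506.7)$ for $\Phi^\hi$ and $f\approx(57.2,\,1842.8)$ for $\Phi^\lo$. Both are positive and below capacity.

For (B), take $f^\hi=(2700,2700)$ and $f^\lo=(5,1895)$. At $z^-$, the rates $(V_1,V_2)$ are approximately $(3.840,\,1.140)\cdot10^{-3}$ and $(-0.933,\,-0.917)\cdot10^{-3}$, respectively. Hence
\[
\theta G(f^\hi)+(1-\theta)G(f^\lo)\approx(0.729-0.743)\cdot10^{-3}<0.
\]

Proposition~\ref{p:test} yields a periodic demand that never exceeds two thirds of the total capacity and has the following effect for small $\eta$. If the network starts jammed, the queue eventually stops growing. If it starts empty, the queue grows by at least $130$ veh/h on average, about $5\%$ of the demand. Yet every constant demand between $\Phi^\lo$ and $\Phi^\hi$ has a globally asymptotically stable equilibrium \cite[Theorem~1]{tfk}, which is fully transferring by Remark~\ref{r:frozen}.

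This example is not a calibration. The two ties differ by about $0.2$ seconds of travel time, so it calls for extremely high compliance.

\section{Conclusion}\label{s:concl}

On parallel routes with supply constraints, global stability under constant demand does not settle what happens when demand fluctuates. For monotone routing by differences, the shapes that guarantee independence of the initial state are exactly the moderate ones. An app in this model can therefore exclude lock-in by displaying increasing affine functions of density. This makes the regime unique, but does not by itself make it fully transferring. With BPR functions, suitable networks can remain forever in a regime that strands almost the whole informed share of the demand.

The characterization concerns classes of shapes. For one given network with non-moderate shapes, we have only the sufficient test of Proposition~\ref{p:test}. It remains open how much compliance lock-in requires, and whether it persists when queued vehicles are allowed to choose again.

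\appendix

\section{Proof of Theorem~\ref{t:forget}}\label{app:A}

A moderate shape satisfies $g'(0)\ge g'(1/2)/2$ and $g'(1)\ge g'(1/2)/2$. Hence there are constants $0<m\le M$ with $m\le\tau_l'\le M$ on $[0,1]$ for all $l$. Let $\Lambda$ be a Lipschitz constant of the $R_l$, and put
\[
c=\frac{\Lambda\Phi_{\max}}{\min_lF_l},\qquad \kappa=Mc\max_l\lambda_l,\qquad \lambda=\min_l\lambda_l.
\]

\subsection{The distance does not increase}

Let $z\le\tilde z$ be ordered solutions of \eqref{e:z}, with travel time vectors $\tau\le\tilde\tau$. Put $\delta_l=\tilde\tau_l-\tau_l$, so that $\delta=\max_l\delta_l$, and let $e_l$ be the $l$-th unit vector. Assumption~\ref{a:R} gives
\[
R_l(\tilde\tau)\le R_l\big(\tau+\delta\mathbf 1-(\delta-\delta_l)e_l\big)\le R_l(\tau)+\Lambda(\delta-\delta_l).
\]
Therefore
\begin{equation}\label{e:u}
\tilde u_l-u_l\le c(\delta-\delta_l).
\end{equation}
By \eqref{e:H} and moderation, $H_l(\cdot,u)$ is nonincreasing for each $u\in[0,1]$. Hence, almost everywhere,
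\begin{equation}\label{e:delta}
\dot\delta_l=\lambda_l\tau_l'(\tilde z_l)(\tilde u_l-u_l)+\big[H_l(\tilde z_l,u_l)-H_l(z_l,u_l)\big]\le\kappa(\delta-\delta_l).
\end{equation}
The function $\delta$ is Lipschitz, and almost everywhere $\dot\delta=\dot\delta_l$ for a maximizing index $l$. So $\delta$ is nonincreasing. For affine shapes the bracket equals $-\lambda_l\delta_l$, and we get $\dot\delta\le-\lambda\delta$.

Both conclusions extend to unordered pairs. The componentwise minimum and maximum of two states are at the same distance as the states themselves, and the solutions starting there enclose the two given solutions.

\subsection{The distance decays}

Return to an ordered pair. Choose $S>0$ with $(M/m)e^{-\lambda S}\le1/2$, and let $t_1=t_0+S$. On $[t_0,t_1]$ define $\psi_l(t)=\delta(t_0)-\delta_l(t)$, so that $\psi_l\ge\delta-\delta_l\ge0$. By \eqref{e:delta}, $\dot\psi_l\ge-\kappa\psi_l$, and thus $\psi_l(t)\le e^{\kappa S}\psi_l(t_1)$.

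By \eqref{e:z} and \eqref{e:u}, the difference $w_l=\tilde z_l-z_l$ satisfies $\dot w_l\le\lambda_l(c\psi_l-w_l)$. Hence
\[
w_l(t_1)\le e^{-\lambda S}w_l(t_0)+ce^{\kappa S}\psi_l(t_1).
\]
Put $J=Mce^{\kappa S}$. Since $mw_l\le\delta_l\le Mw_l$, we obtain
\[
\delta_l(t_1)\le\tfrac12\delta(t_0)+J\big(\delta(t_0)-\delta_l(t_1)\big).
\]
This holds for every $l$, so
\begin{equation}\label{e:rho}
\delta(t_0+S)\le\rho\,\delta(t_0),\qquad \rho=\frac{J+1/2}{J+1}<1.
\end{equation}

\subsection{Congested initial states}

Every solution lies between the solution $x$ that starts empty and the solution $\hat x$ that starts jammed. The first stays in $P$. Let $\pi$ be the projection onto $P$, given by $\pi(y)_l=\min\{y_l,C_l\}$. Then $x\le\pi(\hat x)$. Let $E_k$ be the travel time distance between $x(kS)$ and $\pi(\hat x(kS))$.

Let $\tilde x$ be the solution that equals $\pi(\hat x(kS))$ at time $kS$. By Lemma~\ref{l:order}(a) and Gronwall's inequality, $|\hat x-\tilde x|=O(e^{-\nu kS})$ on $[kS,(k+1)S]$. Applying \eqref{e:rho} to $x\le\tilde x$ gives
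\[
E_{k+1}\le\rho E_k+O(e^{-\nu kS}).
\]
So $E_k$ decays geometrically, and therefore so does $|\hat x(kS)-x(kS)|$. Gronwall's inequality extends the bound to intermediate times. All constants depend only on the network and $\Phi_{\max}$. \qed

\section{Proof of Proposition~\ref{p:test}}\label{app:B}

Put $\Delta=\tau_2-\tau_1$. For a split $f$ of $\varphi$, define
\[
\omega(f)=\log\frac{f_1-(1-\alpha)r_1^0\varphi}{r_1^0}-\log\frac{f_2-(1-\alpha)r_2^0\varphi}{r_2^0}.
\]
By \eqref{e:logit}, $R_1$ is a strictly increasing function of $\Delta/\eta$ alone, and
\begin{equation}\label{e:omega}
\varphi R=f\iff\Delta=\eta\,\omega(f).
\end{equation}

\subsection{The demand}

Consider the $1$-periodic step function equal to $f^\hi$ on $[0,\theta)$ and to $f^\lo$ on $[\theta,1)$. Let $f^-(s)$ be its convolution with a smooth probability kernel, and put $\varphi(s)=f_1^-(s)+f_2^-(s)$. Then $\varphi$ is smooth, takes values in $[\Phi^\lo,\Phi^\hi]$ and has mean $q(z^+)$. The conditions defining a split are linear, so $f^-(s)$ is a split of $\varphi(s)$. By (B), we can fix the kernel narrow enough that
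\[
\gamma:=-\int_0^1G(f^-(s))\,ds>0.
\]

Write $\varphi(s)$ as a convex combination of $\Phi^\lo$ and $\Phi^\hi$, and let $f^+(s)$ be the same combination of the two splits in (A). This is a split of $\varphi(s)$ that depends smoothly on $s$. Since $V_l$ is affine in $f_l$ below capacity,
\begin{equation}\label{e:fplus}
f_l^+(s)<F_l,\qquad V_1(z_1^+,f_1^+(s))=V_2(z_2^+,f_2^+(s)).
\end{equation}
The functions $\omega^\pm(s)=\omega(f^\pm(s))$ are smooth and $1$-periodic.

The demand is $\Phi(t)=\varphi(t/T)$. We show that (i) and (ii) hold whenever $T$ and $\eta/T$ are both small enough. Fixing such a $T$ then proves the proposition. Below, $o(1)$ refers to $T\to0$ and $\eta/T\to0$, uniformly in $t$. Solutions are $C^1$, since the vector field is continuous.

\subsection{Solutions that start low stay low}

Let $y^-$ be the common travel time at $z^-$. Define
\begin{gather*}
Y_1(t)=\tau_1(z_1(t))+\eta\,\omega^-(t/T),\qquad Y_2(t)=\tau_2(z_2(t)),\\
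\beta(t)=y^-+T+T\int_0^{t/T}\big(G(f^-(s))+\gamma\big)\,ds.
\end{gather*}
The integrand has mean zero, so $\beta=y^-+O(T)$. If $z(0)\le z^-$ and $\eta/T$ is small, then $Y_1(0),Y_2(0)<\beta(0)$. We claim that $Y_1,Y_2<\beta$ at all times.

Otherwise, there are a first time $t$ and an index $l$ with $Y_l(t)=\beta(t)$. Then $\dot Y_l(t)\ge\dot\beta(t)$. If $l=1$, then $Y_1\ge Y_2$ at this time, that is, $\Delta\le\eta\omega^-$. If $l=2$, then $\Delta\ge\eta\omega^-$. In both cases, \eqref{e:omega} and monotonicity give $\Phi R_l\le f_l^-(t/T)$. Moreover $\tau_l(z_l(t))=y^-+o(1)$, so $z_l(t)=z_l^-+o(1)$. As $V_l$ is continuous and nondecreasing in $f_l$,
\[
\dot Y_l(t)\le V_l\big(z_l(t),f_l^-(t/T)\big)+O(\eta/T)\le G(f^-(t/T))+o(1)=\dot\beta(t)-\gamma+o(1).
\]
This contradiction proves the claim. Thus $z_l(t)\le z_l^-+o(1)$ for all $t$ and $l$, which gives (i).

\subsection{A fully transferring regime}

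Let $N(z)=\sum_lF_l(z_l-z_l^+)/\lambda_l$ be the number of vehicles on the routes in excess of the number at $z^+$. Since $\tau_l'(z_l^+)>0$, the map $z\mapsto(N,\Delta)$ has a nonsingular Jacobian at $z^+$. Let $Z(N,\Delta)$ be its local inverse, with $Z(0,0)=z^+$. Both coordinates of the tie $Z(N,0)$ increase strictly with $N$, and hence so does $q(Z(N,0))$.

By \eqref{e:omega}, \eqref{e:fplus} and compactness, there is $k>0$ such that $\varphi(s)R_l<F_l$ for both routes whenever $|\Delta/\eta-\omega^+(s)|\le k$. At $\Delta/\eta=\omega^+(s)+k$, Route~1 receives more than $f_1^+(s)$ and Route~2 less than $f_2^+(s)$, by an amount bounded away from zero. At $\Delta/\eta=\omega^+(s)-k$ the reverse holds. By \eqref{e:fplus}, there are therefore $\gamma'>0$ and a neighborhood $\mathcal O\subset(0,1)^2$ of $z^+$ such that
\begin{equation}\label{e:restore}
\pm\big[V_2(z_2,f_2)-V_1(z_1,f_1)\big]\le-\gamma'
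\end{equation}
for all $z\in\mathcal O$ and all $s$, where $f$ is the split of $\varphi(s)$ with $\omega(f)=\omega^+(s)\pm k$. None of $k$, $\gamma'$ and $\mathcal O$ depends on $T$ or $\eta$.

Fix $N_0,\Delta_0>0$ such that $Z$ is defined on $[-2N_0,2N_0]\times[-\Delta_0,\Delta_0]$ and maps it into $\mathcal O$. The function
\[
I(t)=\int_0^t\big(\Phi(t')-q(z^+)\big)\,dt'
\]
is $T$-periodic and $O(T)$. For small $T$ and $\eta$, the moving rectangle
\[
\mathcal K_t=\big\{Z(N,\Delta):\ |N-I(t)|\le N_0,\ \ |\Delta-\eta\,\omega^+(t/T)|\le\eta k\big\}
\]
is thus well defined and lies in $\mathcal O$. No route is saturated on it, so
\[
\frac d{dt}(N-I)=q(z^+)-q(z).
\]
On the side $N-I=\pm N_0$ we have $z=Z(\pm N_0,0)+o(1)$, and therefore $\pm\frac d{dt}(N-I)<0$. On the side $\Delta-\eta\omega^+=\pm\eta k$, inequality \eqref{e:restore} gives
\[
\pm\frac d{dt}\big(\Delta-\eta\,\omega^+(t/T)\big)\le-\gamma'+O(\eta/T)<0.
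\]
Hence a solution that starts in $\mathcal K_0$ stays in $\mathcal K_t$. Since $\mathcal K_T=\mathcal K_0$ is homeomorphic to a closed rectangle, Brouwer's theorem gives a fixed point of the period map. The corresponding regime $z^*$ lies in $(0,1)^2$ and satisfies $\Phi R_l<F_l$, so it is fully transferring.

By compactness, no route is saturated in some tube around $z^*$. Let $z$ be a solution that starts close to $z^*$ and either above or below it. The order persists, so $|N(z)-N(z^*)|$ is a weighted $\ell_1$ distance between the two solutions. Inside the tube,
\[
\frac d{dt}|N(z)-N(z^*)|=-|q(z)-q(z^*)|\le-\big(\min_l\lambda_l\big)\,|N(z)-N(z^*)|.
\]
So $z$ stays in the tube and converges to $z^*$ exponentially. Any solution that starts near $z^*$ lies between two such solutions. This proves (ii).

By Lemma~\ref{l:order}, $z^*$ is the regime $x^{\max}$. By (i), $\bar q(x^{\min})\le q(z^-)+\varepsilon<\bar\Phi$. This is lock-in with the stated loss. \qed

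\end{document}
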